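# Truncation Selection, Sunflowers and Doubly Exponential Convergence Time of the Factorized Distribution Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of generations needed by the Factorized Distribution Algorithm *FDA* with truncation selection is investigated. The population is infinite, and the factorization fulfills the running intersection property. From two linear test functions, Mühlenbein, Mahnig and Ochoa Rodriguez inferred that $n$ generations suffice for $n$ bits if at most half of the population is selected. We prove this bound for all separable functions, and more generally whenever the defining sets form a sunflower. Sunflowers are exactly the structures for which the factorization never underestimates the optimum. For general structures FDA still converges in finite time, but the linear bound fails. A chain can require $\Omega(n^2)$ generations. Our main theorem gives functions with defining sets of bounded size which require $2^{2^{\Omega(n)}}$ generations.

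**Keywords**

estimation of distributions, additively decomposed functions, truncation selection, running intersection property, convergence time, cross-entropy method

## 1. Introduction

The Factorized Distribution Algorithm alternates two operations. Selection turns the current distribution $p_t$ on $\{0,1\}^n$ into a distribution $p_t^s$. This is then replaced by a product of its conditional marginals,

$$p_{t+1}(x)=\prod_{i=1}^l p_t^s(x_{b_i}\mid x_{c_i}). \tag{1}$$

FDA was introduced by Mühlenbein, Mahnig and Ochoa Rodriguez (1999). Their factorization theorem concerns additively decomposed functions with the running intersection property. It shows that $p_{t+1}=p_t^s$ under Boltzmann selection. Such a factorization is called exact.

Their experiments, however, use truncation selection, which keeps the best fraction $\tau$ of the population. In Section 10 of their paper they analyze the linear functions $OneMax$ and $Int$, and they conclude that $n$ generations suffice for $\tau\le 1/2$. Separable functions and chains of overlapping sets are expected to behave like the linear ones.

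A truncated distribution does not factorize in general. Equation 1 therefore makes an error in every generation, even if the factorization is exact. We ask: *By how much can this error delay convergence?*

Without the factorization step, the probability of the optimum grows by the factor $1/\tau$ until convergence. We show that factorization causes no delay for separable functions. With overlapping sets of bounded size, the number of generations can be exponential in a power of the size of the search space.

The paper is organized as follows. Section 2 contains the definitions and earlier results. In Section 3 we prove the linear bound for sunflowers and show that the argument extends to no other structure. Convergence in finite time is proven in Section 4. Section 5 explains the cause of the delay with a chain. The main theorem is proven in Section 6.

## 2. FDA with Truncation Selection

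**Definition:** An *additively decomposed function* (ADF) is a function $f(x)=\sum_{i=1}^l f_i(x_{s_i})$ on $\{0,1\}^n$, where the sets $s_i$ cover all variables. We set

$$c_i=s_i\cap(s_1\cup\dots\cup s_{i-1}),\qquad b_i=s_i\setminus c_i .$$

We always assume $b_i\neq\emptyset$ and the *running intersection property*: for each $i\ge2$ there is a $j<i$ with $c_i\subseteq s_j$.

Choosing such a $j$ as the parent of $i$ gives a tree with root 1, the *junction tree*. For a distribution $q$ let $\tilde q(x)=\prod_i q(x_{b_i}\mid x_{c_i})$, where the product is zero if some $q(x_{s_i})$ is zero. We call $q$ *factorized* if $q=\tilde q$. Two standard facts will be used (Lauritzen 1996).

- **(F1)** $\tilde q$ has the same marginals as $q$ on all $s_i$. It is the unique distribution of maximal entropy with these marginals.
- **(F2)** Let $U_i$ be the union of the $b_j$ in the subtree with root $i$. The sets of this subtree lie in $U_i\cup c_i$, and no other set meets $U_i$. If $q$ is factorized, then given $x_{c_i}$ the variables in $U_i$ are independent of all others. Their conditional distribution is the product of the factors of the subtree.

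Throughout, $0<\tau\le1/2$ and $J=\log_2(1/\tau)$. We write $P_t$ and $E_t$ for probability and expectation under $p_t$. The maximum of $f$ is $f^*$, and $x^*$ denotes an optimum.

**FDA**

- **STEP 0:** Let $p_0$ be uniform and $t=0$.
- **STEP 1:** Let the *threshold* $\theta_t$ be the value with $P_t(f>\theta_t)<\tau\le P_t(f\ge\theta_t)$. Let $w_t(x)$ be $1$, $\alpha_t$ or $0$ according as $f(x)$ is above, at or below $\theta_t$. Here $\alpha_t\in(0,1]$ is chosen so that $E_tw_t=\tau$. Set $p_t^s=p_tw_t/\tau$.
- **STEP 2:** Compute $p_{t+1}$ by Equation 1, increase $t$ and go to STEP 1.

$GEN_e$ is the first $t$ with $P_t(f=f^*)=1$. An optimum has positive probability in every generation.

An event is *local* if it depends only on the variables of one set $s_i$. By (F1), a local event $A$ satisfies

$$P_{t+1}(A)=E_t[w_t1_A]/\tau\le P_t(A)/\tau. \tag{2}$$

In particular, if $p_t^s$ is concentrated on an intersection of local events, then so is $p_{t+1}$. Also by (F1),

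$$E_{t+1}f=E_t[w_tf]/\tau. \tag{3}$$

Hence $\theta_t=f^*$ implies that all later generations consist of optima. Finally, since $p_t$ is factorized,

$$\frac{p_{t+1}(x^*)}{p_t(x^*)}=\prod_{i=1}^l\frac{E_t[w_t\mid x^*_{s_i}]}{E_t[w_t\mid x^*_{c_i}]}. \tag{4}$$

An empty condition in the denominator gives $\tau$.

### 2.1. Earlier Results

The closest work falls into four groups.

- *Convergence.* Zhang and Mühlenbein (2004) proved convergence of FDA for proportionate selection. Zhang (2004) proved it for truncation selection and a class of ADFs.
- *Monotonicity.* Equation 1 is the update of the cross-entropy method. It is also a natural gradient step (Ollivier et al. 2017). Akimoto and Ollivier (2013) showed that such steps never worsen the fitness quantile.
- *Convergence times.* Estimates of order $\sqrt n$ to $n$ have been derived from linear and separable test functions (Mühlenbein et al. 1999, Pelikan et al. 2000). Rigorous time bounds concern mostly univariate models and are surveyed by Krejca and Witt (2020).
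- *Slow policy gradients.* Li et al. (2023) constructed decision processes in which each state delays the next one superlinearly under the ordinary softmax policy gradient. Our construction is also a cascade of superlinear delays, but their cause is different. The natural gradient removes the delay in their example.

We know of no earlier superlinear lower bound on $GEN_e$ for an exact factorization.

## 3. Separable Functions and Sunflowers

**Definition:** *The sets $s_i$ form a sunflower with core $c$ if $s_i\cap s_j=c$ for all $i\ne j$. The sets $s_i\setminus c$ are the petals.*

Separable functions have an empty core. We use the inequality of Loomis and Whitney (1949) in its form for product measures (Finner 1992). If $Y_1,\dots,Y_l$ are independent, $l\ge 2$, and $\psi_i\ge0$ is a function of all of them except $Y_i$, then

$$E\prod_i\psi_i^{1/(l-1)}\le\prod_i(E\psi_i)^{1/(l-1)}. \tag{5}$$

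THEOREM 1 *Let the sets form a sunflower, let $p_t$ be any factorized distribution, and let $\theta_t<f^*$. Then every optimum satisfies*

$$p_{t+1}(x^*)\ge p_t^s(x^*)=p_t(x^*)/\tau .$$

*From the uniform distribution, $GEN_e\le\lceil n/J\rceil$.*

**Proof:** The inequality is trivial if $l=1$ or $p_t(x^*)=0$. Otherwise condition on $x_c=x_c^*$. The petals are then independent, and $f$ is a sum of functions of single petals. Each of these is maximized by $x^*$.

Let $\psi_i(x)$ be the value of $w_t$ after petal $i$ of $x$ has been replaced by that of $x^*$. Then $\psi_i\ge w_t$ for all $i$. If $w_t(x)>0$, at least one $\psi_i(x)$ equals 1. Indeed, either $x$ is optimal, or some replacement strictly increases $f$ and so lifts it above $\theta_t$. Therefore $\prod_i\psi_i\ge w_t^{\,l-1}$, and Equation 5 gives

$$E_t[w_t\mid x_c^*]^{\,l-1}\le\prod_iE_t[w_t\mid x^*_{s_i}].$$

We have $c_1=\emptyset$ and $c_i=c$ for $i\ge2$. So the ratio in Equation 4 is at least $1/\tau$.

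Let $T=\lceil n/J\rceil$. Either $\theta_t=f^*$ for some $t<T$, or $p_T(x^*)\ge2^{-n}\tau^{-T}\ge1$. In both cases $GEN_e\le T$. □

For integer $J$ the bound is attained by $Int$ (Mühlenbein et al. 1999, Theorem 10).

### 3.1. Underestimation of the Optimum

For every other structure a single step can reduce the probability of the optimum by an arbitrary factor.

THEOREM 2 *Assume that no $s_i$ is contained in another and that the sets do not form a sunflower. For every $\eta>0$ there are an ADF on these sets, an optimum $x^*$ and a factorized $p_t$ with $\theta_t<f^*$ and $p_{t+1}(x^*)<\eta\,p_t(x^*)$.*

**Proof:** Join two variables if they lie in a common set. This graph is chordal, and the $s_i$ are its maximal cliques (Lauritzen 1996). Delete the vertices which are adjacent to all others. The remaining graph $\Gamma$ has no such vertex. It is not a disjoint union of cliques, so it has an induced path on three vertices. If $\Gamma$ is disconnected, some vertex is adjacent to none of these three.

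If $\Gamma$ is connected, it has an induced path on four vertices (Wolk 1965). To see this, let $u$ have maximal degree. There is a path $u-v-b$ with $b$ not adjacent to $u$. By maximality, $u$ has a neighbor $a\neq v$ which is not adjacent to $v$. By chordality, $a$ and $b$ are not adjacent.

In both cases we have found four variables. Let all others equal 1 with probability one. By (F1), Equation 1 then reduces to the factorization for the induced graph. Let $\epsilon$ be small and $x^*=(1,\dots,1)$.

For the path $a-u-v-b$ take

$$f=u+v-3uv+3au+3vb. \tag{6}$$

Let $(u,v)$ take each of its three nonzero values with probability $\tau/3$. Independently, let $a$ and $b$ each be 1 with probability $\epsilon$. Then $\theta_t=0$ and $E_t[w_t\mid u=v=1]\le2\epsilon$. Both $E_t[w_t\mid u=1]$ and $E_t[w_t\mid v=1]$ are at least $1/2$. The ratio in Equation 4 is at most $8\epsilon/\tau$.

For the path $a-u-b$ and an isolated $v$ take $f=u(2a+2b-3)+4v$. Let the variables be independent, with $u$ fair and each of the others equal to 1 with probability $\epsilon$. Again $\theta_t=0$. We have $E_t[w_t\mid u=1]\ge\epsilon$, whereas $E_t[w_t\mid a=u=1]$ and $E_t[w_t\mid u=b=1]$ are at most $2\epsilon$. The ratio is at most $4\epsilon/\tau^2$. □

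## 4. Convergence in Finite Time

We first limit the speed at which the optimum can lose probability.

LEMMA 1 *If the junction tree has height $h$, then $-\log_2p_t(x^*)\le n\binom{t+h}{h}\le n(t+1)^h$.*

**Proof:** Put $\xi_i(t)=-\log_2p_t(x^*_{b_i}\mid x^*_{c_i})$, so that $\xi_i(0)=|b_i|$. Condition on $x^*_{c_i}$. By (F2), $f$ is the sum of a function of $x_{U_i}$ and an independent remainder. The first term is maximized by $x^*_{U_i}$, and $w_t$ is nondecreasing in $f$. Hence

$$p_{t+1}(x^*_{b_i}\mid x^*_{c_i})\ge p^s_t(x^*_{U_i}\mid x^*_{c_i})\ge p_t(x^*_{U_i}\mid x^*_{c_i}).$$

Thus $\xi_i(t+1)$ is at most the sum of the $\xi_j(t)$ over the subtree with root $i$. Iterate this inequality and sum over $i$. The term $|b_j|$ then appears once for each sequence $j=i_0,i_1,\dots,i_t$ in which every entry equals its predecessor or is an ancestor of it. There are at most $\binom{t+h}{h}$ such sequences. □

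LEMMA 2 *If $\theta_t<f^*$, then $\theta_{t+r}>\theta_t$ for some $r$ with $1\le r\le-\log_2p_t(x^*)/J$.*

**Proof:** Put $\Delta_i=E_if-\theta_t$. Equation 3 gives $\tau\Delta_{i+1}=E_i[w_i(f-\theta_t)]$. For $i=t$ this is at least $p_t(x^*)(f^*-\theta_t)$. Whenever $\theta_i\le\theta_t$ it is at least $\Delta_i$, because only points with $f\le\theta_t$ are discarded. So if $\theta_t,\dots,\theta_{t+r-1}\le\theta_t$, then

$$f^*-\theta_t\ge\Delta_{t+r}\ge\tau^{-r}p_t(x^*)(f^*-\theta_t).$$

This bounds $r$. □

THEOREM 3 (CONVERGENCE) *FDA converges after finitely many generations. If $n\ge2$ and the threshold takes $K$ different values during the run, then*

$$GEN_e\le(n+1)^{n^K}.$$

**Proof:** Let $0=t_0<t_1<\dots$ be the generations in which the threshold sets a new record. There are at most $K\le2^n$ of them, and by Lemma 2 the last record is $f^*$. The two lemmas give $t_{i+1}+1\le(n+1)(t_i+1)^n$. Hence $t_i+1\le(n+1)^{1+n+\dots+n^{i-1}}\le(n+1)^{n^i}$. □

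This proof allows the waiting time for each new threshold to be a power of the time already spent. Section 6 shows that this can really happen.

## 5. A Chain with Quadratic Convergence Time

Our constructions use two kinds of variables. A *seed* is a free bit. A *gate* is a bit with a prescribed value, given by a function of other variables of one set. A string is *legal* if all gates have their prescribed values. The number $e(x)$ of violated gates is additively decomposed.

**Example:** Take seeds $z,u,v$. For $i=1,\dots,k$ take seeds $y_i,y_i'$ and gates $o_i=o_{i-1}y_i$, $o_i'=o_{i-1}'y_i'$, where $o_0=u$ and $o_0'=v$. The sets are $\{z,u,v\}$, $\{z,o_{i-1},y_i,o_i\}$ and $\{z,o'_{i-1},y'_i,o'_i\}$. They form a chain with the first set in the middle, and $n=4k+3$. In analogy to Equation 6 let

$$f=z\,(u+v-3uv+3o_k+3o_k'-8e).$$

The unique optimum is $(1,\dots,1)$. Illegal strings with $z=1$ have negative fitness.

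**Proposition 1:** *For this function and $k\ge2$, $GEN_e\ge\frac{k-2}{J}\left\lfloor\frac{2k+1}{J}\right\rfloor$.*

**Proof:** Let $L$, $L'$ and $B$ be the events that $(z,u,v)$ equals $(1,1,0)$, $(1,0,1)$ and $(1,1,1)$. In generation 0 the legal part of each has probability $m=2^{-2k-3}$. Legal strings in $L\cup L'$ have $f>0$. A legal string in $B$ has $f>0$ if $o_k=1$ or $o_k'=1$, and $f<0$ otherwise. All other legal strings have $f=0$.

Let $T=\lfloor(2k+1)/J\rfloor$. We may assume $T\ge1$. For $t<T$ we have $m\tau^{-t}\le\tau/4$, and we claim that $\theta_t=0$. This holds for $t=0$, since $P_0(z=0)=1/2$ and $P_0(f>0)\le3m$. Suppose that it holds before generation $t\ge1$. Then only legal strings with $z=1$ are generated, and Equation 2 gives

$$P_t(L)=P_t(L')=m\tau^{-t}\ge P_t(B).$$

So $P_t(f>0)<\tau$ and $P_t(f<0)<1/2$, which proves the claim.

The legal part of the local event $\{z=o_k=1\}$ starts with probability $2^{1-k}m$. By (F2) and Equation 2, for $1\le t<T$,

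$$P_t(o_k=1\mid B)=P_t(o_k=1\mid z=u=1)\le\frac{2^{1-k}m\tau^{-t}}{P_t(L)}=2^{1-k}.$$

The same holds for $o_k'$. Thus at most a fraction $2^{2-k}$ of $B$ is selected. This is also true for the legal part of $B$ in generation 0. Therefore $P_T(B)\le2^{-(k-2)T}$. By Equation 2, at least $(k-2)T/J$ further generations pass before $B$ has probability one. □

The event $B$ would profit from a high frequency of $o_k=1$. But this frequency is estimated jointly from $B$ and $L$. The estimate is dominated by $L$, where every legal string is selected, so the frequency hardly moves. The same fraction of $B$ is then discarded again and again.

## 6. Doubly Exponential Convergence Time

THEOREM 4 (MAIN THEOREM)

*(a) Let $0<\tau\le1/2$ and $k\ge14J^2$. There is an ADF of $n=35k+1$ variables with*

$$GEN_e\ge2^{2^k}.$$

*Its sets have at most 13 variables and fulfill the running intersection property. Its optimum is unique, and its values are integers of $O(n)$ bits.*

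*(b) For $\tau=1/2$ the same holds for every $k\ge1$ with $n=35k+279$ and with two further properties. Every variable lies in at most two sets, and any two sets share at most one variable.*

The mechanism of Section 5 is applied twice. The first application makes a favorable pattern exponentially rare. A second event depends on this pattern, so after $r$ generations it has lost a factor $e^{-\Omega(r^2)}$. Its recovery takes $\Omega(r^2)$ generations. During the recovery the same process runs in the next copy of the construction.

### 6.1. The Module

A module has an input bit $a$ and 35 variables of its own. It consists of ten sets. Each set has one *input*, which is its only variable in common with earlier sets.

- The *hub* has input $a$ and seven seeds. The seeds encode a letter $H$ according to Table 1, with $1111111$ encoding $B$. There are four gates, $u_i=a\cdot[H\in\{L_i,B\}]$ for $i=1,2,3$ and the *output* $a'=a\cdot[H=B]$.
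- *Arm* $i$ has input $u_i$, seeds $y_{i1},y_{i2}$ and gates $v_{i1}=u_iy_{i1}$, $v_{i2}=u_iy_{i2}$.
- Each of the six gates $v_{ij}$ is the input of a *leaf* with two seeds. The leaf is *good* if both seeds are 1. We set $\beta_{ij}=0$ for a good leaf and $\beta_{ij}=1$ for a bad one.

*Table 1.* Letters of the hub

| $H$ | $C$ | $D$ | $L_1$ | $L_2$ | $L_3$ | $B$ |
|---|---|---|---|---|---|---|
| number of encodings | 64 | 33 | 10 | 10 | 10 | 1 |
| $\gamma(H)$ | 26 | $d$ | 14 | 14 | 14 | $-1$ |

The parameter $d\in\{1,26\}$ will be chosen later. The value of the module is

$$g=a\,\gamma(H)+\sum_{i=1}^3\big(9v_{i1}v_{i2}-12v_{i1}\beta_{i1}-12v_{i2}\beta_{i2}\big). \tag{7}$$

On arbitrary strings $-46\le g\le53$. On legal strings with $a=0$ we have $g=0$.

Let $W_i$ be the event $v_{i1}=v_{i2}=1$. Term $i$ of the sum is $9$, $-3$ or $-15$ on $W_i$, and $0$ or $-12$ elsewhere. So legal strings with $a=1$ have the following properties.

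- **(M1)** For $H=C$ we have $g=26$, and for $H=D$ we have $g=d$. For the other letters $g\equiv2 \pmod 3$, so that $g<0$ or $g\ge2$.
- **(M2)** For $H=L_i$ we have $g\le23$. Moreover $g<0$ exactly if $W_i$ holds and both leaves of arm $i$ are bad.
- **(M3)** For $H=B$ we have $g\le26$, with equality exactly if all variables of the module are 1. Moreover $g>0$ requires at least one of $W_1,W_2,W_3$.

We first study one module in isolation, with $a=1$. Let $\nu_0$ be the uniform measure of total mass 128 on its legal strings. To obtain $\nu_{r+1}$, restrict $\nu_r$ to $\{g>0\}$ and factorize, keeping the total mass of the restriction. These measures are concentrated on legal strings and do not depend on $d$.

LEMMA 3 *For all $r$ we have $\nu_r(C)=64$ and $\nu_r(D)=33$. The other letters have total mass at most 31, and*

$$\nu_r(B)\le e^{-r(r-9)/50}.$$

**Proof:** A local event $A$ satisfies $\nu_{r+1}(A)=\nu_r(A)-\nu_r(A,\,g<0)$. So its mass never increases, and (M1) gives the first statements. If $A'$ is also local and contains every legal string of $A$ with $g<0$, then $A$ loses no more mass than $A'$. Hence

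$$\nu_r(A)\ge\nu_0(A)-\nu_0(A'). \tag{8}$$

Initially $\{u_i=1\}$ has mass 11 and $W_i$ has mass $11/4$. By (M2), Equation 8 applies to $A=L_i$, $A'=W_i$. It also applies to $A=\{v_{i1}=1,v_{i2}=0\}$, $A'=B$. We obtain

$$\nu_r(L_i)\ge\frac{29}4,\qquad\nu_r(v_{i1}=1)\ge\frac74 .$$

The local event that $v_{i1}=1$ and its leaf is good has initial mass $11/8$. So given $v_{i1}=1$, the leaf is always bad with probability at least $1-11/14=3/14$. The same holds for $v_{i2}$. Since $\nu_r(B)\le1$, the letter $L_i$ has probability at least $29/33$ given $u_i=1$.

Now condition on $W_i$. By (F2), the letter and the two leaves are independent. They have the conditional distributions just considered. By (M2), the discarded fraction of $W_i$ is at least

$$\frac{29}{33}\Big(\frac3{14}\Big)^2>\frac1{25}.$$

With $\rho=24/25$ this gives $\nu_r(W_i)\le\frac{11}4\rho^r$. Again by (F2),

$$\nu_r(W_i\mid B)=\nu_r(W_i\mid u_i=1)\le\frac{11}{29}\rho^r .$$

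By (M3), $\nu_{r+1}(B)\le\frac{33}{29}\rho^r\nu_r(B)\le\rho^{r-4}\nu_r(B)$. Therefore $\nu_r(B)\le\rho^{r(r-9)/2}$. For $r\ge9$ the claim follows from $\rho\le e^{-1/25}$. For $r<9$ it follows from $\nu_r(B)\le1$. □

### 6.2. The Fitness Function

Take $k$ modules with values $g_1,\dots,g_k$ and parameters $d_1,\dots,d_k$. Module $j$ has input $a_j$ and output $a_{j+1}$. The first input is a seed $z=a_1$, which we add to every set. The sets are ordered module by module. They have at most 13 variables and fulfill the running intersection property. With $g_{k+1}=a_{k+1}$ we define

$$f=z\,\Big(\sum_{j=1}^{k+1}100^{k+1-j}g_j-100^{k+1}e\Big). \tag{9}$$

Illegal strings with $z=1$ have $f<0$. On legal strings all $g_j$ lie in $[-46,26]$. So legal strings with $z=1$ are ordered lexicographically by $(g_1,\dots,g_{k+1})$. The unique optimum is $(1,\dots,1)$.

For $1\le j\le k+1$ let

$$\Theta_j=26\sum_{i<j}100^{k+1-i},\qquad A_j=\{z=a_j=1\}.$$

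Let $Q_1$ consist of the legal strings and the strings with $z=0$. For $j\ge2$ let $Q_j$ consist of the legal strings with $g_1=\dots=g_{j-1}=26$.

- **(Q1)** Every string with $f\ge\Theta_j$ lies in $Q_j$. On $Q_j\setminus A_j$ we have $f=\Theta_j$. On $Q_j\cap A_j$ the difference $f-\Theta_j$ is nonzero and has the sign of $g_j$.
- **(Q2)** $Q_j$ is an intersection of local events.

(Q1) follows from the lexicographic order, and (Q2) is clear for $j=1$. For $j\ge2$, a legal string lies in $Q_j$ exactly if $a_1$ and all variables of modules $1,\dots,j-2$ are 1 and module $j-1$ meets three local conditions. Its letter is $B$ or has $\gamma=26$, each arm with input 1 has both gates equal to 1, and each leaf with input 1 is good.

Seeds of a set with input 0 need no attention. Consider the map which flips one such seed whenever that input is 0. It preserves $f$ and $p_0$. It commutes with the factorization, because the seed lies in only one set. Hence, given input 0, the seeds of a set are fair and independent in every generation.

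### 6.3. One Stage of the Run

**Definition:** *Generation $t$ opens stage $j$ with delay $\lambda$ if $\theta_t=\Theta_j$, $P_t(Q_j\cap A_j)=\tau^\lambda$, and given $Q_j\cap A_j$ the seeds of modules $j,\dots,k$ are fair and independent.*

At the end of a stage, the threshold might fall among the strings with letter $B$. Later modules would then be selected too early. The letter $D$ is used to prevent this. We set $\Lambda=100\ln(1/\tau)$.

LEMMA 4 *Let $j\le k$ and let $d_1,\dots,d_{j-1}$ be fixed. Suppose that $p_0,\dots,p_t$ do not depend on the remaining parameters, and that for all their values generation $t$ opens stage $j$ with delay $\lambda\ge2\Lambda$. Then $d_j$ can be fixed so that the same holds for stage $j+1$, a later generation and a delay $\lambda'\ge\lambda^2/\Lambda$.*

**Proof:** Put $\kappa_r=\tau^{\lambda-r}/128$. We first show the following by induction on $r\ge1$. If $\theta_t=\dots=\theta_{t+r-1}=\Theta_j$, then

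1. $p_{t+r}$ is concentrated on $Q_j$;
2. its restriction to $A_j$ has marginal $\kappa_r\nu_r$ on module $j$;
3. given $A_{j+1}$, the seeds of the later modules are fair, independent, and independent of modules $1,\dots,j$.

Statement 1 follows from (Q1) and (Q2). The strings selected from $A_j$ are those in $Q_j$ with $g_j>0$, and they all have weight 1. Among legal strings this condition involves no later module. So the selected distribution, restricted to $A_j$, has marginal $\kappa_r1_{\{g>0\}}\nu_{r-1}$ on module $j$, and given $A_{j+1}$ the later seeds are fair and independent. Here we use the definition of opening a stage if $r=1$, and the induction hypothesis otherwise.

Factorization preserves the probability of $A_j$. In modules $j,\dots,k$, a factor with $z=1$ and input 1 is computed from strings in $A_j$ only. It is therefore a factor of $\nu_r$ in module $j$, and it has fair independent seeds in the later modules. Factors with input 0 always have such seeds. Together with (F2) this proves statements 2 and 3.

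Under these statements, Lemma 3 gives

$$97\kappa_r\le P_{t+r}(f>\Theta_j)\le128\kappa_r,\qquad P_{t+r}(f<\Theta_j)\le31\kappa_r\le\frac{31}{97}.$$

So the threshold remains $\Theta_j$ until the first $R\ge1$ with $P_{t+R}(f>\Theta_j)\ge\tau$. Such an $R$ exists because $\kappa_r$ is unbounded. Until then selection depends only on the sign of $f-\Theta_j$. Hence $R$ and $p_0,\dots,p_{t+R}$ do not depend on $d_j,\dots,d_k$.

Write $\kappa=\kappa_R$. From $128\kappa\ge\tau$ we get $R\ge\lambda-1$. Since $\lambda\ge2\Lambda>22$, we have $R(R-9)\ge(\lambda-1)(\lambda-10)\ge\lambda^2/2$. Lemma 3 gives

$$\nu_R(B)\le\delta:=e^{-\lambda^2/100}=\tau^{\lambda^2/\Lambda}<\tau .$$

*Case 1: $97\kappa\ge\tau$.* Set $d_j=26$ and $t'=t+R$. The strings of $Q_j\cap A_j$ with letter $C$ or $D$ in module $j$ have fitness $\Theta_{j+1}$. Their probability is $97\kappa\ge\tau$. Also $P_{t'}(A_{j+1})=\kappa\nu_R(B)\le\delta$.

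*Case 2: $97\kappa<\tau$.* Set $d_j=1$ and $t'=t+R+1$. The strings of $Q_j\cap A_j$ with letter $D$ all have fitness $\Theta_j+100^{k+1-j}$. By (M1), all other strings above $\Theta_j$ are strictly better. Their probability in generation $t+R$ is at most $95\kappa<\tau$. So $\theta_{t+R}$ is the fitness of the strings with letter $D$.

On $Q_j$ this selection step depends only on module $j$ and its input. Statements 1 and 3 therefore remain true in generation $t'$. By Equation 2, the strings of $A_j$ with letter $C$ now have probability $64\kappa/\tau\ge1/2\ge\tau$. Also $P_{t'}(A_{j+1})\le\kappa\delta/\tau\le\delta$.

In both cases $p_0,\dots,p_{t'}$ do not depend on $d_{j+1},\dots,d_k$. By (Q1),

$$P_{t'}(f>\Theta_{j+1})\le P_{t'}(A_{j+1})\le\delta<\tau\le P_{t'}(f=\Theta_{j+1}).$$

Thus $\theta_{t'}=\Theta_{j+1}$. The event $Q_{j+1}\cap A_{j+1}$ contains the optimum, so its probability lies in $(0,\delta]$. Among legal strings it is determined by modules $1,\dots,j$. By statement 3, the later seeds are fair and independent given this event. □

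### 6.4. Proof of the Main Theorem

(a) There are $10k$ gates, so $P_0(Q_1\cap A_1)=2^{-10k-1}<\tau$. Since $P_0(z=0)=1/2$, we have $\theta_0=0=\Theta_1$. Generation 0 therefore opens stage 1 with delay

$$\lambda_1=(10k+1)/J\ge140J\ge2\Lambda .$$

We apply Lemma 4 for $j=1,\dots,k$. The delays satisfy $\lambda_{j+1}/\Lambda\ge(\lambda_j/\Lambda)^2$. So some generation $t$ opens stage $k+1$ with a delay $\lambda\ge\Lambda\,2^{2^k}$. By (Q1) and Equation 2, $P_{t+r}(A_{k+1})\le\tau^{\lambda-r}$ for $r\ge1$. The optimum lies in $A_{k+1}$, hence $GEN_e\ge\lambda$.

(b) We do not add $z$ to the sets. Instead we take seeds $o_0,y_1,\dots,y_{139}$ and gates $o_i=o_{i-1}y_i$ in sets $\{o_{i-1},y_i,o_i\}$, and we put $a_1=o_{139}$. The sets now have the stated overlap properties. Number all gates from 1 to $M$, and let $e_i$ indicate that gate $i$ is violated. Define

$$f=\sum_{j=1}^{k+1}100^{k+1-j}g_j-100^{k+1}\sum_{i=1}^M2^ie_i .$$

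The first sum varies by less than $100^{k+1}$. So strings are ranked first by $e_M$, then by $e_{M-1}$, and so on. Under $p_0$ the seeds and the $e_i$ are independent fair bits.

We claim that for $t\le M$, $p_t$ is uniform on the strings which satisfy the $t$ gates with the highest numbers. If this holds for some $t<M$, then selection with $\tau=1/2$ keeps exactly the half with $e_{M-t}=0$. The uniform distribution on this half is factorized: given its input, each set computes its constrained gates and draws its other variables uniformly. This proves the claim.

So $p_M$ is uniform on the legal strings, for all values of the parameters. Now let $A_j=\{a_j=1\}$, and let $Q_1$ be the set of legal strings. Properties (Q1) and (Q2) and the proof of Lemma 4 hold unchanged, with the condition $z=1$ omitted. Generation $M$ opens stage 1 with delay $140\ge2\Lambda$. We conclude as in (a). □

**Remark:** On these functions each ingredient of FDA is fast by itself. Truncation selection without factorization converges in $\lceil n/J\rceil$ generations. Boltzmann selection with basis 2 and the same factorization gives $p_t(x)\propto2^{tf(x)}$ (Mühlenbein et al. 1999, Theorems 1 and 3). Since $f$ is integer valued, $p_t(x^*)\ge1-2^{n-t}$.

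**Remark:** The lower bounds also hold for sufficiently large finite populations. The maps $p\mapsto p^s$ and $q\mapsto\tilde q$ are continuous. Where a denominator vanishes, this follows from $p^s(x)\le p(x)/\tau$ and $\tilde q(x)\le q(x_{s_i})$. Let FDA use $N$ points and break ties at random. For fixed $f$ and $t$, the law of large numbers then shows that its distribution tends to $p_t$ in probability as $N\to\infty$. The bounds concern convergence of the population. A very large population contains a copy of the optimum from the start.

## 7. Conclusion

For FDA with an infinite population and truncation selection with $\tau\le1/2$ we have shown the following.

- For separable functions and all other sunflowers, $\lceil n/\log_2(1/\tau)\rceil$ generations suffice.
- For every other structure, one step from a suitable distribution can reduce the probability of the optimum by an arbitrary factor.
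- The running intersection property guarantees convergence in finite time.
- This time can be quadratic on a chain, and doubly exponential on a junction tree with sets of bounded size.

An exact factorization into small sets makes each generation cheap. Under truncation selection it does not make the number of generations small.

The worst case is not completely determined. The run in Theorem 4(a) has at most $2k+2$ different thresholds, so the doubly exponential dependence on $K$ in Theorem 3 is necessary. In terms of $n$ alone, however, Theorem 3 gives only a triply exponential bound. A polynomial bound on $K$ would reduce it to a doubly exponential one. We also do not know whether chains with sets of bounded size always converge in polynomial time.
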